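# Bandwidth Optimality in Kernel Density Estimation: Impossibility and Sharp Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $L_2$, cross-validation is asymptotically as good as the best bandwidth for every bounded density. In $L_1$, the guarantee of Devroye and Lugosi (1996), which holds for all densities, loses a factor of $3$. We prove that a loss is unavoidable in every $L_p$ with $1\le p<\infty$ and $p\ne2$. For any estimator, there is a fixed density on which the ratio of its risk to that of the best kernel estimate has upper limit at least $\kappa_p>1$. Here $\kappa_p$ is the norm of the centering operator on $L_p$, and $\kappa_1=2$. For $p<2$ the density can be taken unimodal and Hölder smooth of every order below two. We then construct an estimator that attains $\kappa_p$ for all $1\le p\le2$. Finally, for estimators that use a single bandwidth, we show that $3$ is the best $L_1$ constant valid for all kernels. The proofs adapt two ideas from volume optimality in conformal prediction: random thinning hides structure from the sample, and restriction to a set family of small VC dimension recovers what can be learned.

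## 1 Introduction

The kernel estimate is a standard tool of nonparametric statistics, and its accuracy depends mainly on the bandwidth. Given i.i.d. observations $X_1,\dots,X_n$ from a density $f$ on $\mathbb R$, it is defined by
$$f_{n,h}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad K_h(x)=h^{-1}K(x/h).$$
A statistician who could choose the bandwidth with knowledge of $f$ would have $L_p$ risk
$$\mathrm{OPT}_n(f)=\inf_{h>0}\mathbb E\|f_{n,h}-f\|_p. \tag{1}$$

For $p=2$, this knowledge is asymptotically worthless. Stone (1984) proved that, for every bounded density, the integrated squared error at the cross-validated bandwidth is almost surely equivalent to the smallest one. For $p=1$, Devroye and Lugosi (1996, 1997) constructed, under a mild condition on $K$, a kernel estimate $\widehat f_n$ with a data-driven bandwidth such that
$$\limsup_{n\to\infty}\frac{\mathbb E\|\widehat f_n-f\|_1}{\mathrm{OPT}_n(f)}\le3\qquad\text{for every density }f. \tag{2}$$
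This paper is about the gap between the two theorems.

**Question:** *Is there a bandwidth selector that is asymptotically optimal in $L_1$ for every density, so that (2) holds with $1$ in place of $3$? If not, what is the best constant?*

For densities with enough derivatives and light tails, constants equal or close to one are obtained by plug-in rules (Hall and Wand, 1988) and by the double kernel method (Devroye, 1989). Without such conditions, we know of no earlier lower bound above $1$ and no bandwidth selector with a constant below $3$. Sharp constants are known for a different problem, in which an adversary fixes the candidate densities (Bousquet, Kane and Moran, 2019). Those lower bounds do not apply to (2), where the candidates are computed from the data and $f$ stays fixed as $n$ grows.

Our approach comes from Gao, Shan, Srinivas and Vijayaraghavan (2025), who study the volume of conformal prediction sets. They show that volume optimality is impossible because a sample cannot distinguish the uniform density from a random thinning of it. They then restore optimality within unions of $k$ intervals, whose probabilities can be estimated uniformly. We use both steps for the benchmark (1).

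### 1.1 Our Results

**An Impossibility Result.** The answer to the first question is no. For every $p\ne2$, every estimator loses a factor $\kappa_p>1$ on some fixed density, where $\kappa_p$ is defined in (3) and $\kappa_1=2$ (Theorem 2.2). This holds for the Gaussian, Epanechnikov and other usual continuous nonnegative kernels, and the estimator need not be a kernel estimate.

**Optimality of the Factor Three.** For every $c<3$, there is a smooth, symmetric, nonnegative, compactly supported kernel for which no bandwidth selector has an $L_1$ constant below $c$ (Theorem 2.4). Thus (2) cannot be improved as a statement about all kernels.

**Structured Test Sets and the Exact Constant.** For $1\le p\le2$, an estimator that combines several bandwidths attains $\kappa_p$ (Theorem 3.2). The guarantee holds for all densities when $p=1$, and for all bounded densities otherwise. The optimal constant over all estimators is therefore exactly $\kappa_p$ in this range.

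### 1.2 Paper Organization

Section 2 states the lower bounds, and Section 3 presents the estimator. Appendix A compares the results with earlier work. Appendix B contains the proofs.

## 2 Limits of Bandwidth Selection

### 2.1 Approximate Bandwidth Optimality

An estimator is any measurable, possibly randomized, map from the sample to $L_p(\mathbb R)$. The kernel satisfies the following condition throughout.

**Assumption 2.1.** The kernel $K$ is a continuous symmetric probability density with $K(0)>0$ and $\sup_x(1+|x|)^4K(x)<\infty$.

The results are expressed through the constant
$$\kappa_p=\sup_Z\frac{\|Z-\mathbb EZ\|_p}{\|Z\|_p}, \tag{3}$$
where $Z$ ranges over nonzero random variables with finitely many values. Clearly $1\le\kappa_p\le2$ and $\kappa_2=1$. Bernoulli variables with small mean give $\kappa_1=2$.

For every other $p$ we have $\kappa_p>1$. Indeed, let $Y$ equal $2$ or $-1$ with probabilities $1/3$ and $2/3$. Then $\mathbb EY=0$, while $t\mapsto\mathbb E|Y+t|^p$ has nonzero derivative at zero. Although we will not need it, Franchetti (1990) gives the formula
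$$\kappa_p=\max_{0<\beta<1}\big(\beta^{p-1}+(1-\beta)^{p-1}\big)^{1/p}\big(\beta^{\frac1{p-1}}+(1-\beta)^{\frac1{p-1}}\big)^{1-1/p},\qquad p>1.$$

### 2.2 Impossibility of Distribution-Free Bandwidth Optimality

Write $C^s$ for the Hölder space of order $s>0$. Set $s_p=2$ for $p<2$ and $s_p=1$ for $p>2$.

**Theorem 2.2.** *Let $1\le p<\infty$ and $p\ne2$. Let $g$ be a compactly supported $C^\infty$ density that is positive on a nondegenerate compact interval $I$. For every sequence of estimators $\widehat f_n$, there is a density $f\in\bigcap_{s<s_p}C^s$, equal to $g$ outside $I$, such that*
$$\limsup_{n\to\infty}\frac{\mathbb E\|\widehat f_n-f\|_p}{\mathrm{OPT}_n(f)}\ge\kappa_p.$$
*For any given $s<s_p$, the density $f$ can be taken arbitrarily close to $g$ in $C^s$.*

The idea is to add a small wave $v$ to $g$ and to thin only the wave. Consider the testing problem
$$H_0:\ f=g+v,\qquad\qquad H_1:\ f=g+Zv,$$
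where $Z$ has mean one and is drawn independently on very short cells. The sample cannot separate the two hypotheses.

Under $H_0$, a small bandwidth reproduces $v$, so a competitive estimator must be close to $g+v$. Under $H_1$, that estimator has error about $\|(Z-1)v\|_p$. A larger bandwidth, however, erases the wave and has error only about $\|Zv\|_p$. The ratio of these two errors is the ratio in (3). For $p=1$ we take $Z=\mathrm{Bernoulli}(\beta)/\beta$, which is the thinning used by Gao et al. (2025).

**Remark 2.3.** Unimodality does not help when $p<2$. If $g$ is unimodal with $g'<0$ on $I$, then closeness in $C^1$ makes $f$ unimodal too.

### 2.3 Estimators with a Global Bandwidth

A *global-bandwidth estimator* has the form $f_{n',H}$. Here $H>0$ is any measurable, possibly randomized, function of all $n$ observations, and $n'\in[n/2,n]$ is deterministic. Allowing $n'<n$ includes the sample-splitting estimators of Devroye and Lugosi.

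**Theorem 2.4.** *Let $p=1$. For every $c<3$, there is a compactly supported $C^\infty$ kernel satisfying Assumption 2.1 with the following property. For every $g$ and $I$ as above and every sequence of global-bandwidth estimators, the conclusion of Theorem 2.2 holds with $c$ in place of $\kappa_1$.*

The proof places many waves on disjoint intervals and thins one of them. The kernel is designed so that each wave can be erased while all the others are preserved, but no bandwidth with small variance preserves them all. A selector must then guess which wave was thinned.

## 3 Attaining the Optimal Constant

### 3.1 Structured Test Sets

Fix $1\le p\le2$. We hold out the last $m=\lfloor n/\log n\rfloor$ observations. Denote their empirical distribution by $\mathbb P_m$ and the true distribution by $P$.

Let $h_1,\dots,h_J$ be a geometric grid covering $[1/n,1]$ with ratio $1+1/\log n$, so that $J=O(\log^2n)$. The candidates are
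$$f_j=f_{n-m,h_j}\quad(p=1),\qquad\qquad f_j=\min\{f_{n-m,h_j},\log n\}\quad(p>1).$$

For $p>1$, let $\psi(t)=\operatorname{sign}(t)|t|^{p-1}$. For $p=1$, let $\psi(t)=t/(|t|+\rho)$, where $\rho>0$ is chosen so that $\int\min\{\max_jf_j,\rho\}\le1/n$. For a probability vector $\lambda\in\mathbb R^J$, define $q_\lambda(x)$ as the unique solution of
$$\sum_{i=1}^J\lambda_i\,\psi\big(q_\lambda(x)-f_i(x)\big)=0. \tag{4}$$
The function $q_\lambda(x)$ is continuous in $(\lambda,x)$, and lies between $\min_if_i(x)$ and $\max_if_i(x)$.

The held-out data will be used only through the empirical probabilities of the sets
$$A^\pm_{\lambda,j}(t)=\{x:\pm(q_\lambda(x)-f_j(x))>t\},\qquad t>0.$$
These are unions of open intervals, nested in $t$. Since $\psi$ is strictly increasing,
$$A^+_{\lambda,j}(t)=\Big\{x:\sum_i\lambda_i\psi\big(f_j(x)+t-f_i(x)\big)<0\Big\},$$
and similarly for $A^-$. The condition is linear in $\lambda$. Hence, for fixed $j$, $t$ and sign, these sets form a family $\mathcal A$ of VC dimension at most $J$.

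We use the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). They state that each of
$$\sup_{A\in\mathcal A}\frac{P(A)-\mathbb P_m(A)}{\sqrt{P(A)}},\qquad\sup_{A\in\mathcal A}\frac{\mathbb P_m(A)-P(A)}{\sqrt{\mathbb P_m(A)}}$$
exceeds $z>0$ with probability at most $4(2m+1)^Je^{-mz^2/4}$. If $\xi$ is the positive part of their maximum, then $|\mathbb P_m(A)-P(A)|\le\xi\sqrt{P(A)}+\xi^2$ for all $A\in\mathcal A$. With $\delta=J(\log m)/m$, it follows that, conditionally on the candidates,
$$\mathbb E\sup_{A\in\mathcal A}\big(|\mathbb P_m(A)-P(A)|-\tau P(A)\big)_+\le C\delta/\tau,\qquad0<\tau\le1. \tag{5}$$

### 3.2 The Estimator

The procedure has three steps.

1. Compute $f_1,\dots,f_J$ from the first $n-m$ observations.
2. Find a probability vector $\widehat\lambda$ such that $G_j(\widehat\lambda)\ge0$ for every $j$, where
$$G_j(\lambda)=\int\psi(q_\lambda-f_j)\,d\mathbb P_m-\int\psi(q_\lambda-f_j)\,q_\lambda\,dx.$$
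3. Output $\widehat f_n=q_{\widehat\lambda}$.

The output is nonnegative but need not integrate to one. For $p=1$, the intermediate value theorem shows that it is a kernel estimate $f_{n-m,H(x)}(x)$ with a location-dependent bandwidth.

### 3.3 Theoretical Guarantees

In the next two statements, $f$ is any density if $p=1$, and any bounded density if $1<p\le2$.

**Proposition 3.1.** *The vector $\widehat\lambda$ exists. For all large $n$,*
$$\mathbb E\big[\|\widehat f_n-f\|_p\mid X_1,\dots,X_{n-m}\big]\le(\kappa_p+o(1))\min_j\|f_j-f\|_p+n^{-1/2}(\log n)^C,$$
*where $C$ is a constant and the $o(1)$ term is deterministic.*

The remainder is negligible because a nonnegative kernel never achieves a risk of smaller order than $n^{-2/5}$.

**Theorem 3.2.** *The estimator of Section 3.2 satisfies*
$$\limsup_{n\to\infty}\frac{\mathbb E\|\widehat f_n-f\|_p}{\mathrm{OPT}_n(f)}\le\kappa_p.$$

## 4 Conclusion

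No estimator matches the best bandwidth on all bounded densities in $L_p$ unless $p=2$. For $1\le p<2$, the best constant over all estimators is $\kappa_p$. For global bandwidths in $L_1$, the best constant valid for all kernels is $3$.

Some refinements are not settled here. For $p>2$ we prove only the lower bound. For a particular kernel such as the Gaussian, the best $L_1$ constant for global bandwidths lies in $[2,3]$, and we do not determine it. We also do not give an efficient algorithm for finding $\widehat\lambda$.

## Appendix A. Related Work

**Comparison to Devroye and Lugosi (1996, 1997, 2000).** Their selector compares the candidates with held-out data on the sets introduced by Yatracos (1985). Our estimator belongs to the same tradition. Their 2000 paper proves an impossibility result against a much stronger oracle, which may choose a different bandwidth at every point. The oracle in our lower bounds chooses a single number.

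**Comparison to Bousquet, Kane and Moran (2019).** For a finite list of candidates in total variation, they show that the optimal factor is $3$ if the output must be a candidate, and $2$ otherwise. A lower bound of $2$ was given earlier by Chan et al. (2014), and Aamand et al. (2025) study the factor in expectation. These lower bounds also rely on hidden perturbations, but the candidates are designed together with the target. Here the candidates are prescribed, and we need one smooth density that is bad for infinitely many $n$.

The case $p=1$ of Proposition 3.1 is essentially the factor-two theorem of Bousquet, Kane and Moran, with a different proof. We know of no earlier result with the constant $\kappa_p$ for $1<p<2$. The $L_p$ selection rules of Goldenshluger (2009) and Goldenshluger and Lepski (2011) have larger leading constants.

**Comparison to Gao et al. (2025).** They thin the whole density, which changes the optimal volume by a constant amount. We thin a wave of vanishing amplitude, which changes the optimal bandwidth while preserving smoothness. In the positive direction, their fixed family of unions of $k$ intervals is replaced by a family adapted to the candidates, with VC dimension $O(\log^2n)$.

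**Other Related Work.** The testing obstruction behind random thinning goes back to LeCam and Schwartz (1960) and Barron (1989). Priors with matching moments follow Lepski, Nemirovski and Spokoiny (1999). The fixed-point step is the classical argument for the existence of a market equilibrium. For $p=1$, the $n^{-2/5}$ bound in Lemma B.7 is due to Devroye and Penrod (1984), and the effect of sample splitting was analyzed by Devroye and Lugosi.

## Appendix B. Proofs

Write $\phi(u)=\int K(x)\cos(2\pi ux)\,dx$. The lemmas are proved in Section B.4.

### B.1 Proof of Theorem 2.2

Call a density *admissible* if it is $C^\infty$, positive on $I$, and equal to $g$ outside $I$. The first lemma allows the bad density to depend on $n$.

**Lemma B.1.** *Fix a sequence of estimators and a number $c_*>0$. Suppose that for every admissible $\tilde g$, every $c\in(0,c_*)$ and every $s<s_p$, there are admissible densities $g_n\to\tilde g$ in $C^s$ such that*
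$$\mathbb E_{g_n}\|\widehat f_n-g_n\|_p>c\,\mathrm{OPT}_n(g_n)\quad\text{for all large }n.$$
*Then the conclusion of Theorem 2.2 holds with $c_*$ in place of $\kappa_p$.*

An admissible density satisfies the same assumptions as $g$, so we write $g$ for $\tilde g$. Fix $s<s_p$ and $\eta\in(0,1/100)$. Choose an integer $L\ge1$, with $L=1$ if $p>2$, and a number $\gamma$ such that
$$\frac{L+1}{5L}<\gamma<\frac2{5s}. \tag{6}$$

**Lemma B.2.** *There are finitely supported laws $\nu_0,\nu_1$ with mean one and the same first $L$ moments such that*
$$\nu_0(\{1\})\ge\tfrac12,\qquad\|Z-1\|_{L_p(\nu_0)}\le\eta^2,\qquad\|Z-1\|_{L_p(\nu_1)}\ge(\kappa_p-\eta)\zeta,$$
*where $\zeta=\|Z\|_{L_p(\nu_1)}\ge1$. For $p=1$, we may also require $\nu_1(\{0\})\ge1-\eta$ and $\zeta\le1+\eta$.*

**The waves.** We describe the construction with $J$ waves, since it is used again for Theorem 2.4. In the lower bounds, $J$ is a fixed integer. For constants $b_0,\varepsilon_0,\ell_1,\dots,\ell_J>0$ to be chosen, set
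$$b=b_0n^{-1/5},\qquad\varepsilon=\varepsilon_0n^{-2/5},\qquad w=n^{-\gamma}.$$
All limits are taken as $n\to\infty$ with these constants fixed. By (6), $w/b\to0$ and $nw\varepsilon^2\to0$.

Take disjoint intervals $I_1,\dots,I_J\subset I$ of equal length, with centers $x_i$. Take a nonzero even $C^\infty$ function $0\le\chi\le1$ such that $\chi(\cdot-x_i)$ is supported inside $I_i$. Define
$$v_i(x)=\varepsilon\,\chi(x-x_i)\sin\frac{2\pi(x-x_i)}{\ell_ib},\qquad v=\sum_iv_i,\qquad f_*=g+v.$$

**The thinning.** Divide each $I_i$ into the cells
$$\Delta=\{x\in I_i:kw\le|x-x_i|<(k+1)w\},\qquad k=0,1,\dots$$
Let $0\le\omega\le1$ be a $C^\infty$ function that is compactly supported in $(0,1)$ and equals one on $[\eta,1-\eta]$. Put $\omega_\Delta(x)=\omega(|x-x_i|/w-k)$ on $\Delta$, and $\omega_\Delta=0$ elsewhere. For $Z=(Z_\Delta)$ with entries in the supports of $\nu_0$ and $\nu_1$, define
$$f_Z=f_*+\sum_\Delta(Z_\Delta-1)\,\omega_\Delta v.$$

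The functions $v_i$ and $\omega_\Delta v$ are odd about the corresponding center, so they integrate to zero. Moreover, $\|f_Z-g\|_{C^s}=O(\varepsilon w^{-s})\to0$ by (6). Hence every $f_Z$ is admissible for large $n$. Since $v_i$ changes by $o(\varepsilon)$ over a distance $w$, we also have
$$\sum_{\Delta\subset I_i}\|\omega_\Delta v\|_p^p\ge(1-2\eta-o(1))\|v_i\|_p^p. \tag{7}$$

Under the prior $\Pi_0$, the $Z_\Delta$ are independent with law $\nu_0$. The prior $\Pi_j$, for $1\le j\le J$, uses $\nu_1$ instead on the cells in $I_j$. Write $\mathbb E_j$ for the joint expectation over $Z\sim\Pi_j$ and a sample from $f_Z$. Write $Q_j$ for the marginal law of the sample.

**Lemma B.3.** *For every $j$, $\mathrm{TV}(Q_j,Q_0)\to0$.*

**Lemma B.4.** *For every fixed $t>0$ and $0\le j\le J$,*
$$\mathbb E_j\mathrm{OPT}_n(f_Z)\le\sum_{i=1}^Jd_i\|v_i\|_p+A_1(ntb)^{-1/2}+A_2(tb)^2+o(\varepsilon),$$
*where $d_i=|\phi(t/\ell_i)|+\zeta$ if $i=j$, and $d_i=|1-\phi(t/\ell_i)|+\eta^2$ otherwise. The constants $A_1,A_2$ depend only on $g$, $K$ and $p$. If $p=1$ and $K$ has compact support, one can take $A_1=2\|K\|_2\int\sqrt g$.*

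*Proof of Theorem 2.2.* Take $J=1$ and $\ell_1=b_0=1$. Put $V=\|v\|_p$, so that $V/\varepsilon$ converges to a positive constant that does not depend on $\varepsilon_0$.

Choose $t_0,t_1>0$ with $|1-\phi(t_0)|\le\eta$ and $|\phi(t_1)|\le\eta$. Then choose $\varepsilon_0$ so large that the terms containing $A_1$ and $A_2$ in Lemma B.4 sum to at most $\eta V$ at both $t_0$ and $t_1$. For large $n$, this gives
$$\mathbb E_0\mathrm{OPT}_n(f_Z)\le3\eta V,\qquad\mathbb E_1\mathrm{OPT}_n(f_Z)\le(\zeta+3\eta)V. \tag{8}$$

Let $c<\kappa_p\le2$, and suppose that for some large $n$ the risk of $\widehat f_n$ is at most $c\,\mathrm{OPT}_n(f_Z)$ for every $Z$. Then
$$\mathbb E_0\|\widehat f_n-f_*\|_p\le6\eta V+\eta^2V\le7\eta V.$$
By Markov's inequality and Lemma B.3, the event $\|\widehat f_n-f_*\|_p\le\sqrt\eta\,V$ has $Q_1$-probability at least $1-8\sqrt\eta$.

Under $\Pi_1$, the quantity $\|f_Z-f_*\|_p^p$ is a sum of $O(1/w)$ independent terms, each of size $O(w\varepsilon^p)$. Its standard deviation is therefore $o(V^p)$. By (7) and Lemma B.2, with probability tending to one,
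$$\|f_Z-f_*\|_p\ge(1-3\eta)(\kappa_p-\eta)\zeta V.$$
Intersecting the two events gives
$$\mathbb E_1\|\widehat f_n-f_Z\|_p\ge(1-9\sqrt\eta)\big[(1-3\eta)(\kappa_p-\eta)\zeta-\sqrt\eta\big]V.$$
Comparing with (8) and using $\zeta\ge1$, we obtain
$$c\ge\frac{(1-9\sqrt\eta)\big[(1-3\eta)(\kappa_p-\eta)-\sqrt\eta\big]}{1+3\eta}.$$
This is false if $\eta$ was chosen small enough. Thus, for every large $n$, some $f_Z$ has risk greater than $c\,\mathrm{OPT}_n(f_Z)$. Lemma B.1 finishes the proof. ∎

### B.2 Proof of Theorem 2.4

Let $p=1$, $\eta\in(0,1/100)$ and $J=\lceil1/\eta\rceil$. The kernel comes from the following lemma and depends only on $\eta$.

**Lemma B.5.** *There are a compactly supported $C^\infty$ kernel satisfying Assumption 2.1, numbers $\ell_1,\dots,\ell_J>0$, and numbers $t_1,\dots,t_J\ge(20/\eta)^2$ such that:*

1. *For every $j$, $|\phi(t_j/\ell_j)|\le\eta$, and $|1-\phi(t_j/\ell_i)|\le\eta^2$ for $i\ne j$.*
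2. *For every $t\ge1$, there is an $i$ with $|\phi(t/\ell_i)|\le\eta$.*

*Proof of Theorem 2.4.* We use the construction of Section B.1 with these $\ell_i$. Set
$$V=\frac{\|K\|_2\int\sqrt g}{10\sqrt{nb}},\qquad V'=(1-4\eta)V.$$
Choose $b_0$ so small that $A_2(t_jb)^2\le\eta V$ for all $j$. Then choose $\varepsilon_0$ so that $(2/\pi)\varepsilon\int\chi=V$, which gives $\|v_i\|_1=(1+o(1))V$. Lemma B.4 at $t=t_j$ yields
$$\mathbb E_j\mathrm{OPT}_n(f_Z)\le(1+7\eta)V,\qquad1\le j\le J. \tag{9}$$

**Step 1: no bandwidth approximates $f_*$.** Let $F(h)=\|f_{n',h}-f_*\|_1$. We claim that
$$Q_0\Big(\inf_{h>0}F(h)\ge V'\Big)\to1. \tag{10}$$
Under $\Pi_0$, the quantity $\|f_Z-f_*\|_1$ has mean at most $(J\eta^2+o(1))V$ and standard deviation $o(V)$. We may therefore condition on a value of $Z$ with $\|f_Z-f_*\|_1\le2\eta V$. We bound $\mathbb EF(h)$ in three ranges of $h$.

*(a) $h\le b$.* Choose $a>0$ with $\int_{\{g\ge a\}}\sqrt g\ge\frac12\int\sqrt g$. For $x$ with $g(x)\ge a$, put $Y=f_{n',h}(x)-\mathbb Ef_{n',h}(x)$. Uniformly in such $x$ and $h$,
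$$\sigma^2:=\mathbb EY^2\ge(1-o(1))\frac{g(x)\|K\|_2^2}{n'h}.$$
The independent summands of $Y$ are bounded by $B=\|K\|_\infty/(n'h)$, so $\mathbb EY^4\le3\sigma^4+B^2\sigma^2$. Hölder's inequality gives
$$\mathbb E|Y|\ge\frac{\sigma^3}{(\mathbb EY^4)^{1/2}}\ge\frac12\min\{\sigma,\sigma^2/B\}.$$
The ratio $\sigma^2/B$ is bounded away from zero. Hence $\mathbb E|Y|\ge(\frac12-o(1))\|K\|_2\sqrt{g(x)/(nb)}$.

For any constant $d$, we have $\mathbb E|Y+d|\ge\max\{|d|,\mathbb E|Y|-|d|\}\ge\frac12\mathbb E|Y|$. Integrating over $\{g\ge a\}$ shows that $\mathbb EF(h)\ge V$ for large $n$.

*(b) $b\le h\le b^{3/4}$.* By Jensen's inequality,
$$\mathbb EF(h)\ge\|f_*-K_h*f_*\|_1-2\eta V. \tag{11}$$
Choose $i$ from part 2 of Lemma B.5 with $t=h/b$. Let $T$ be the sign of $\sin(2\pi(x-x_i)/(\ell_ib))$ on $I_i$, and zero elsewhere.

The function $T$ has a primitive of size $O(b)$, and $\|(g-K_h*g)'\|_1=O(h^2)$. Integration by parts gives $\int T(g-K_h*g)=O(bh^2)=o(V)$. By (14) below,
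$$\int T(v-K_h*v)=(1-\phi(t/\ell_i))\|v_i\|_1+o(V).$$
Thus $\mathbb EF(h)\ge(1-3\eta-o(1))V$.

*(c) $h\ge b^{3/4}$.* By (15) below, $\|g-K_h*g\|_1$ is at least a constant times $b^{3/2}$. This is of larger order than $V\asymp b^2$, while $\|v-K_h*v\|_1=O(V)$. So (11) gives $\mathbb EF(h)\ge V$.

It remains to pass from means to a uniform bound. Changing one observation changes $F(h)$ by at most $2/n'$. Also, $F$ is Lipschitz in $\log h$ with constant $\int|K(x)+xK'(x)|\,dx$. Apply McDiarmid's inequality on a grid of mesh $1/n$ in $\log h$. With probability tending to one,
$$\sup_{n^{-2}\le h\le n}|F(h)-\mathbb EF(h)|\le n^{-1/2}\log n=o(V).$$
For $h<n^{-2}$, the support of $f_{n',h}$ has measure $O(1/n)$. For $h>n$, its supremum is $O(1/n)$. In both cases $F(h)\ge1-o(1)$. This proves (10).

**Step 2: individual cells cannot be learned.** For a fixed density $q$, let $\mathcal L_j(q)=\int\|q-f_Z\|_1\,d\Pi_j(Z)$. We claim that
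$$\mathbb E_j\|\widehat f_n-f_Z\|_1=\mathbb E_j\mathcal L_j(\widehat f_n)+o(V). \tag{12}$$
Changing one coordinate $Z_\Delta$ changes $f_Z$ by $O(w\varepsilon^2)$ in chi-squared divergence. It therefore changes the law of the sample by $O(\sqrt{nw\varepsilon^2})=o(1)$ in total variation. Consequently, the joint law of the sample and $Z_\Delta$ is within $o(1)$ of the product of its marginals, uniformly in $\Delta$.

The quantity $\int_\Delta(|\widehat f_n-f_Z|-|\widehat f_n-f_*|)$ is a function of $\widehat f_n$ and $Z_\Delta$, and is bounded by $O(w\varepsilon)$. Replacing $Z_\Delta$ by an independent copy changes its mean by $o(w\varepsilon)$. Summing over the $O(1/w)$ cells gives (12).

**Step 3: averaging over the thinned wave.** Put $e=q-f_*$, $E=\|e\|_1$ and $E_j=\int_{I_j}|e|$. At a point of a cell $\Delta$, write $a=\omega_\Delta v$. By Jensen's inequality, the mean of $|e-(Z_\Delta-1)a|$ is at least $|e|$.

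If $Z_\Delta\sim\nu_1$, we obtain a second bound by separating the event $Z_\Delta=0$ and using $\mathbb E|Z_\Delta|\ge1$:
$$\mathbb E|e+a-Z_\Delta a|\ge(1-2\eta)|e+a|+|a|\ge(2-2\eta)|a|-|e|.$$
By (7), the contribution of $I_j$ to $\mathcal L_j(q)$ is at least $\max\{E_j,2V'-E_j\}$. Hence
$$\mathcal L_j(q)\ge E+2(V'-E_j)_+\ge\min\{E,3V\}+2(V'-E_j)_+. \tag{13}$$
The last expression lies in $[0,5V]$. By Lemma B.3, its mean at $q=\widehat f_n$ changes by $o(V)$ when $Q_j$ is replaced by $Q_0$.

If $V'\le E\le3V$, the average of this expression over $j$ is at least $E+2V'-2E/J\ge(3-2\eta)V'$. If $E>3V$, the average is at least $3V$. Combining (10), (12) and (13), we get
$$\frac1J\sum_{j=1}^J\mathbb E_j\|\widehat f_n-f_Z\|_1\ge\big((3-2\eta)(1-4\eta)-o(1)\big)V.$$
Choose $\eta$ so that $(3-2\eta)(1-4\eta)/(1+7\eta)>c$. By (9), for every large $n$ some $f_Z$ has risk greater than $c\,\mathrm{OPT}_n(f_Z)$. Lemma B.1 finishes the proof. ∎

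### B.3 Proofs of Proposition 3.1 and Theorem 3.2

The constant $\kappa_p$ enters the upper bound through a pointwise inequality.

**Lemma B.6.** *For $p>1$, there is $a_p\ge1$ such that, for all real $y$ and $u$,*
$$|y|^p\le\kappa_p^p|y+u|^p-a_p\,y\,\psi(u).$$
*For $p=1$, we have $|y|\le2|y+u|-y\psi(u)+\min\{|u|,\rho\}$.*

*Proof of Proposition 3.1.* We first prove existence. The functions $G_j$ are continuous by dominated convergence, and (4) gives $\sum_j\lambda_jG_j(\lambda)=0$. Let $G_j^-=\max\{-G_j,0\}$ and $S=\sum_jG_j^-$. By Brouwer's theorem, the map
$$\lambda_j\mapsto\frac{\lambda_j+G_j^-(\lambda)}{1+S(\lambda)}$$
has a fixed point in the simplex, at which $\lambda_jS=G_j^-$. If $S>0$ there, then $\sum_j\lambda_jG_j=-\sum_j(G_j^-)^2/S<0$, a contradiction. Thus all $G_j$ are nonnegative at this point. Since the $G_j$ are measurable in the data and continuous in $\lambda$, a solution can be selected measurably.

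Now condition on the first $n-m$ observations. Fix $j$ minimizing $r=\|f_j-f\|_p$, and put $y=f-\widehat f_n$ and $u=\widehat f_n-f_j$. The inequality $G_j(\widehat\lambda)\ge0$ gives
$$-\int y\,\psi(u)\,dx\le U:=\int\psi(u)\,d(\mathbb P_m-P).$$
Since $\psi(u)=\int_0^\infty(\mathbb I\{u>t\}-\mathbb I\{u<-t\})\,d\psi(t)$, we have
$$U\le\sum_\pm\int_0^\infty\big|(\mathbb P_m-P)\big(A^\pm_{\widehat\lambda,j}(t)\big)\big|\,d\psi(t).$$

Suppose that $p=1$. The measure $d\psi$ has mass one on $(0,\infty)$, so (5) with $\tau=\sqrt\delta$ gives $\mathbb EU\le C\sqrt\delta$. We also have $|u|\le\max_if_i$. Integrating Lemma B.6 gives
$$\mathbb E\|y\|_1\le2r+C\sqrt\delta+1/n.$$

Suppose that $p>1$, and let $n$ be so large that $D=\log n\ge\max\{1,\|f\|_\infty\}$. Then $|u|\le D$. For $t\le\sqrt\delta$, use (5) with $\tau=\sqrt\delta$. This range contributes at most $C\delta^{p/2}$ to $\mathbb EU$.

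For $\sqrt\delta<t\le D$, use (5) with $\tau=t/D^2$, together with $P(A)\le D\operatorname{vol}(A)$. This range contributes at most
$$\frac1D\,\mathbb E\int_0^Dt^{p-1}\operatorname{vol}\{|u|>t\}\,dt+C\delta D^2\int_{\sqrt\delta}^Dt^{p-3}\,dt\le\frac{\mathbb E\|u\|_p^p}D+CD^3\delta^{p/2}.$$
Since $\|u\|_p^p\le2\|y\|_p^p+2r^p$, integrating Lemma B.6 gives
$$(1-2a_p/D)\,\mathbb E\|y\|_p^p\le(\kappa_p^p+2a_p/D)\,r^p+CD^3\delta^{p/2}.$$
Take $p$-th roots and apply Jensen's inequality. In both cases the claim follows because $\delta=O(n^{-1}\log^4n)$. ∎

The next lemma shows that the grid and the sample split have no asymptotic cost. Write $R_n(h)=\mathbb E\|f_{n,h}-f\|_p$.

**Lemma B.7.** *Let $1\le p\le2$, and let $f$ be a density in $L_p$. Then*
$$\liminf_{n\to\infty}n^{2/5}\mathrm{OPT}_n(f)>0\qquad\text{and}\qquad\min_jR_{n-m}(h_j)\le(1+o(1))\mathrm{OPT}_n(f).$$

*Proof of Theorem 3.2.* For $p>1$ and large $n$, truncation at $\log n$ does not increase the error of a candidate. Taking expectations in Proposition 3.1 gives
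$$\mathbb E\|\widehat f_n-f\|_p\le(\kappa_p+o(1))\min_jR_{n-m}(h_j)+o(n^{-2/5}).$$
Lemma B.7 yields the result. ∎

### B.4 Proofs of Lemmas B.1–B.7

*Proof of Lemma B.1.* Give the continuous densities that agree with $g$ outside $I$ the supremum norm, and fix $n$. The law of the sample is continuous in $f$ in total variation.

For each $h$, the risk of $f_{n,h}$ is therefore continuous in $f$, so $\mathrm{OPT}_n$ is upper semicontinuous. The risk of $\widehat f_n$ is the supremum over $M$ of the continuous functions $\mathbb E_f\min\{\|\widehat f_n-f\|_p,M\}$, so it is lower semicontinuous. Thus the inequality $\mathbb E_f\|\widehat f_n-f\|_p>c\,\mathrm{OPT}_n(f)$ defines an open set.

Take $c_k\uparrow c_*$ and Hölder exponents $r_k\uparrow s_p$, and set $g^{(0)}=g$. Choose successively $n_k>n_{k-1}$ and an admissible $g^{(k)}$ that satisfies the inequality at $(n_k,c_k)$. By assumption, $\|g^{(k)}-g^{(k-1)}\|_{C^{r_k}}$ can be made as small as we wish.

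Make these increments summable, and small enough that the limit stays in each of the open sets already entered. The limit is a density in every $C^s$ with $s<s_p$, and satisfies the inequality for all $k$. Taking $r_1\ge s$ and a small total increment makes it close to $g$ in $C^s$. ∎

*Proof of Lemma B.2.* Let $\mu_0$ be the point mass at one. Let $\mu_1$ be a finitely supported law for which the ratio in (3) exceeds $\max\{1,\kappa_p-\eta\}$. Its mean is nonzero, and we rescale it to one. For $p=1$, take the law of $\mathrm{Bernoulli}(\beta)/\beta$ with $\beta=\eta/4$. These laws satisfy the required inequalities with room to spare, which settles the case $L=1$.

If $L>1$, then $p<2$. For large $T$, let $\varrho$ be the signed measure on $\{0,T,\dots,LT\}$ with the same moments $m_0,\dots,m_L$ as $\mu_1-\mu_0$. Its masses solve the Vandermonde system $\sum_l\varrho_l\,l^k=m_kT^{-k}$. Since $m_0=m_1=0$, they are $O(T^{-2})$.

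Let $\tilde\varrho$ be the reflection of the positive part $\varrho^+$ about the point one. The measures
$$\mu_0+\varrho^++\tilde\varrho\qquad\text{and}\qquad\mu_1+\varrho^-+\tilde\varrho$$
have equal moments of orders $0,\dots,L$, and the first is symmetric about one. Normalize them to obtain $\nu_0$ and $\nu_1$. The added mass is $O(T^{-2})$, and it changes the $p$-th absolute moments by $O(T^{p-2})$. All the inequalities therefore persist for large $T$. ∎

*Proof of Lemma B.3.* Each cell has the same probability $\pi_\Delta=O(w)$ under every $f_Z$, and $f_Z=g$ outside the cells. Condition on the cell, if any, that contains each observation. These labels have the same law under $Q_0$ and $Q_j$. Given the labels, observations in different cells are independent.

Consider a cell in $I_j$ that contains $N$ observations $X_1,\dots,X_N$, and let $r=\omega_\Delta v/f_*$. Under the conditional law given by $f_*$, with expectation $\mathbb E_*$, the variables $r(X_l)$ are independent, centered, and $O(\varepsilon)$. Relative to this law, the mixture over $\nu_a$ has density
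$$\Lambda_a=\mathbb E_{\nu_a}\prod_{l\le N}\big(1+(Z-1)r(X_l)\big)=\sum_{S\subset[N]}\mathbb E_{\nu_a}\big[(Z-1)^{|S|}\big]\prod_{l\in S}r(X_l).$$
We have $\Lambda_0\ge\nu_0(\{1\})\ge1/2$. The products over different $S$ are orthogonal, and the terms with $|S|\le L$ agree for $a=0,1$. The conditional Kullback–Leibler divergence is thus at most
$$\mathbb E_*\frac{(\Lambda_1-\Lambda_0)^2}{\Lambda_0}\le2\sum_{k>L}\binom Nk(C\varepsilon^2)^k.$$
Use $\mathbb E\binom Nk\le(n\pi_\Delta)^k/k!$ and sum over the cells. This gives
$$\mathrm{KL}(Q_j\|Q_0)=O\big(w^{-1}(nw\varepsilon^2)^{L+1}\big)=O\big(n^{(L+1)/5-L\gamma}\big),$$
which tends to zero by (6). Pinsker's inequality completes the proof. ∎

*Proof of Lemma B.4.* Take $h=tb$ and write
$$f_{n,h}-f_Z=(f_{n,h}-K_h*f_Z)+(K_h*g-g)+K_h*(f_Z-f_*)+\big(K_h*v-(f_Z-g)\big).$$

For large $n$, we have $f_Z\le\|g\|_\infty+1$, and $f_Z$ has the same support as $g$. The variance of the first term at $x$ is then at most $C(nh)^{-1}(1+|x|)^{-3}$. Its expected $L_p$ norm is at most $A_1(nh)^{-1/2}$, by Jensen's inequality for $p\le2$ and Rosenthal's inequality for $p>2$.

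If $K$ has compact support, then $hK_h^2*f_Z\to\|K\|_2^2\,g$ uniformly, with uniformly bounded supports. Integrating the standard deviation gives the stated value of $A_1$ for $p=1$.

The second term has norm at most $A_2h^2$, by Taylor's formula and the symmetry of $K$.

The third term equals $\sum_\Delta(Z_\Delta-1)a_\Delta(x)$, where $\max_\Delta|a_\Delta(x)|\le C\varepsilon w/h$ and $\sum_\Delta|a_\Delta(x)|\le C\varepsilon(1+|x|)^{-3}$. The variables $Z_\Delta-1$ are independent, centered and bounded. By Hoeffding's inequality, the $p$-th absolute moment of the sum is at most $\big(C\varepsilon\sqrt{w/h}\,(1+|x|)^{-3/2}\big)^p$. Its expected $L_p$ norm is therefore $o(\varepsilon)$.

For the fourth term, replace $\chi(x-x_i-hy)$ by $\chi(x-x_i)$ in the convolution. This gives, for every $h>0$,
$$\big\|K_h*v_i-\phi\big(h/(\ell_ib)\big)v_i\big\|_p\le\varepsilon h\|\chi'\|_p\int|y|K(y)\,dy. \tag{14}$$
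On a cell, $f_Z-g=Mv$ with $M=1-\omega_\Delta+\omega_\Delta Z_\Delta$. At each point, $\mathbb E|M-1|^p\le\eta^{2p}$ under $\nu_0$, and $\mathbb E|M|^p\le\zeta^p$ under $\nu_1$. Hence $\mathbb E_j\|(\phi(t/\ell_i)-M)v_i\|_p\le d_i\|v_i\|_p$. Adding the four bounds proves the lemma. ∎

*Proof of Lemma B.5.* Let $S$ be a large integer, and choose distinct primes $\ell_1,\dots,\ell_J\in[S,2S]$. Put $t_j=\prod_{i\ne j}\ell_i$ and $\theta=S^{3/2-J}$. Fix an even, compactly supported $C^\infty$ density $G$ with $G(0)>0$, and define
$$K(x)=\frac1{2S^2+1}\sum_{k=-S^2}^{S^2}G_\theta(x-k).$$
Then $\phi(u)=D(u)\phi_G(\theta u)$, where $\phi_G$ is the Fourier transform of $G$ and $D$ is the normalized Dirichlet kernel. We have $|D|\le1$, $D=1$ on $\mathbb Z$, and $|D(u)|\le1/(4S^2\operatorname{dist}(u,\mathbb Z))$. In particular,
$$\operatorname{dist}(t,\ell_i\mathbb Z)\ge1/4\quad\Longrightarrow\quad|\phi(t/\ell_i)|\le2/S.$$

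This applies to $t=t_j$ and $i=j$. For $i\ne j$, the number $t_j/\ell_i$ is an integer and $\theta t_j/\ell_i\le2^JS^{-1/2}$. Thus $\phi(t_j/\ell_i)\to1$ as $S\to\infty$, which proves part 1.

For part 2, it remains to consider $t\ge1$ at distance less than $1/4$ from a multiple of every $\ell_i$. These multiples are positive integers and must coincide. Hence $t\ge\prod_i\ell_i-1/4$ and $\theta t/\ell_1\ge\sqrt S/2$. Since $\phi_G$ vanishes at infinity, $|\phi(t/\ell_1)|\le\eta$ for large $S$. Finally, $t_j\ge S\ge(20/\eta)^2$ for large $S$. ∎

*Proof of Lemma B.6.* Let $p>1$ and $\Phi(y)=\kappa_p^p|y+1|^p-|y|^p$. By (3), $\mathbb E\Phi(Y)\ge0$ for every centered $Y$ with two values. This says that
$$\Phi(y_-)/y_-\le\Phi(y_+)/y_+\qquad\text{whenever }y_-<0<y_+.$$
Choose $a_p$ between the supremum of the left side and the infimum of the right side. Then $\Phi(y)\ge a_py$ for all $y$, and $y=-1$ shows that $a_p\ge1$. For $u\ne0$, apply this at $y/u$ and multiply by $|u|^p$. The case $u=0$ follows from $\kappa_p\ge1$.

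For $p=1$, add the inequalities $|y|\le|y+u|+|u|$ and $y\psi(u)\le|y+u|-u\psi(u)$. Then use $|u|-u\psi(u)\le\min\{|u|,\rho\}$. ∎

*Proof of Lemma B.7.* Constants in this proof may depend on $f$, $K$ and $p$. Let $B(h)=\|K_h*f-f\|_p$, so that $B(h)\le R_n(h)$. For a function $H$, define
$$\sigma_n(H,h)=\mathbb E\Big\|\Big(\sum_{i\le n}H_h(\cdot-X_i)^2\Big)^{1/2}\Big\|_p.$$
Write $\mathbb P_n$ for the empirical distribution of the whole sample. Symmetrization and Khintchine's inequality give
$$\mathbb E\|H_h*(\mathbb P_n-P)\|_p\le\frac{2\sigma_n(H,h)}n,\qquad\frac{\sigma_n(K,h)}n\le\sqrt2\Big(4R_n(h)+\frac{\|f\|_p}{\sqrt n}\Big).\tag{$*$}$$
For the second inequality, center the summands before removing the random signs, and use $\mathbb E\|K_h*(\mathbb P_n-P)\|_p\le2R_n(h)$. We also fix $c_0,r>0$ with $K\ge c_0\mathbb I_{[0,r]}$.

**Lower bound on the risk.** We have $1-\phi(u)\ge c\min\{u^2,1\}$. The Fourier transform of $f$ has modulus at least $1/2$ near zero. The Hausdorff–Young inequality therefore gives
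$$B(h)\ge c\min\{h^2,1\}. \tag{15}$$

Let $N_x$ count the observations in $[x-rh,x]$, and put $\bar f_h(x)=P([x-rh,x])/(rh)$. By Hölder's inequality, a binomial variable $N$ with mean $\mu$ satisfies $\mathbb E\sqrt N\ge\mu/\sqrt{1+\mu}$. Hence
$$\frac{\sigma_n(K,h)}n\ge\frac{c_0}{nh}\big\|\mathbb E\sqrt{N_x}\big\|_p\ge c\min\{1,(nh)^{-1/2}\}\,\big\|\min\{\bar f_h,\bar f_h^{1/2}\}\big\|_p.$$
By Lebesgue differentiation and Fatou's lemma, the last norm is bounded below for small $h$. Together with $(*)$ and (15), this shows that for large $n$ and all $h$,
$$R_n(h)\ge c\min\{1,\ h^2+(nh)^{-1/2}\}.$$
The first assertion follows.

For fixed $h$, the law of large numbers in $L_p$ gives $R_n(h)\to B(h)$. Since $B(h)\to0$ as $h\to0$, we have $\mathrm{OPT}_n(f)\to0$. For large $n$, the infimum in (1) can therefore be restricted to $h\in[1/n,1]$.

**Discretization.** We compare the bandwidths $h$ and $ah$ as $a\to1$. Let $\alpha_k$ be the supremum of $|K-K_a|$ on $[kr,(k+1)r]$. Then
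$$|K-K_a|\le c_0^{-1}\sum_k\alpha_kK(\cdot-kr),$$
and $\sum_k\alpha_k\to0$ by Assumption 2.1. Minkowski's inequality and translation invariance give $\sigma_n(K-K_a,h)\le o(1)\,\sigma_n(K,h)$, uniformly in $n$ and $h$.

For the bias, let $W(x)=2\pi^2\int(|y|-|x|)_+K(y)\,dy$. This function is integrable, with Fourier transform $\phi_W(u)=(1-\phi(u))/u^2$. A direct calculation gives
$$\phi(u)-\phi(au)=(1-\phi(u))\,\frac{\phi(u)-\phi(au)+a^2\phi_W(au)-\phi_W(u)}{1-\phi(u)+\phi_W(u)}.$$
The denominator is positive everywhere and tends to one at infinity. By Wiener's lemma, its reciprocal is the Fourier transform of a finite signed measure. The numerator is the Fourier transform of $K-K_a+a^2W_a-W$, whose $L_1$ norm tends to zero.

By Young's inequality, $\|(K_h-K_{ah})*f\|_p\le o(1)B(h)$ uniformly in $h$. Combining the two estimates with $(*)$, we obtain
$$\min_jR_n(h_j)\le(1+o(1))\mathrm{OPT}_n(f)+O(n^{-1/2}).$$

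**Sample splitting.** Decompose $f_{n,h}$ into the contributions of the first $n-m$ and the last $m$ observations. By $(*)$,
$$(1-m/n)R_{n-m}(h)\le R_n(h)+\frac mnB(h)+\frac{2\sigma_m(K,h)}n.$$
Now take $k=\lfloor n/m\rfloor$ disjoint blocks of $m$ observations. The reverse Minkowski inequality in $L_{p/2}$, followed by the Cauchy–Schwarz inequality, gives $\sigma_n(K,h)\ge\sqrt k\,\sigma_m(K,h)$. Since $k\to\infty$, $(*)$ implies
$$R_{n-m}(h)\le(1+o(1))R_n(h)+O(n^{-1/2}),$$
uniformly in $h$. The terms $O(n^{-1/2})$ are $o(\mathrm{OPT}_n(f))$ by the first assertion, which proves the second. ∎
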